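# Which Interactions Does Variational Inference Keep? Sharp Width Thresholds for Deep Gaussian Processes on Computation Skeletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Gaussian processes (DGPs), and the Bayesian networks built from computation skeletons to approximate them, are usually fitted by variational inference that makes the functions at different nodes independent. We determine what this does to statistical interactions. We study regression on any fixed skeleton, with zero prior means, Gaussian kernels (or enough random features) and fixed hyperparameters.

Let $s(T)$ be the least number of hidden nodes needed to connect a set $T$ of inputs to an output. Suppose that the hidden width $d$ is much larger than the sample size $n$ and avoids the critical orders $n^{1+1/j}$. Then the optimal doubly stochastic variational mean converges to an ANOVA projection of the truth. For uniform inputs, it recovers the interaction among $T$ if $d\ll n^{1+1/s(T)}$ and deletes it if $d\gg n^{1+1/s(T)}$. At the training inputs the same limit holds for arbitrary non-Gaussian factors, and the predictive variance tends to a positive constant set by the skeleton. For a fully connected DGP with $L$ layers, the threshold is $n^{L/(L-1)}$.

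In contrast, if the noise level is known and the skeleton allows the true interactions, the exact posterior is consistent at all diverging widths. So is the variational posterior when $1\ll d\ll n$.

## 1 Introduction

A computation skeleton is a graph that records which parts of a network feed which others [2]. Zhou, Xiong and Singh [1] turn a skeleton into a Bayesian neural network (BNN) by replicating each node $d$ times and joining the copies with blocks of features. They relate the result to the inducing point [4] and random feature [5] approximations of DGPs [3]. They fit it by doubly stochastic variational inference (DSVI), and read interactions and their uncertainty from an ANOVA decomposition of the fit.

This program relies on a premise: when the skeleton allows an interaction and the data support it, the approximate posterior will report it. We characterize when the premise holds at large widths.

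Earlier work approaches the question from three sides. **First**, exact DGP posteriors have contraction rates [6, 7], and wide DGPs converge to Gaussian processes [8]. These results do not cover the variational posterior. **Second**, independence between layers is known to discard uncertainty about the hidden functions [10], which has motivated correlated approximations [11]. Recent papers connect posterior collapse to initialization and conditioning [12] and develop DGPs on general graphs [13]. **Third**, and closest to us, Coker et al. [9] prove that mean-field Gaussian BNNs with odd activations ignore a fixed dataset as the width grows. Their bounds decay like $d^{-1/2}$ at every depth. They do not locate the width at which learning fails, or describe what is learned before it does.

**Interactions disappear in stages.** We show that between $d=n$ and $d=n^2$ there is a sequence of transitions. Each hidden node that a signal crosses attenuates it by $\sqrt{n/d}$. An interaction pays this factor at every hidden node of a tree joining its inputs to an output, and the output can amplify by $\sqrt n$. A directed Steiner tree problem on the skeleton therefore decides which interactions survive. We prove matching upper and lower bounds and identify the limit of the optimizer (Theorems 1 and 2).

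**Independence is the cause.** DSVI attains the thresholds with a number of inducing points that grows arbitrarily slowly. More inducing points, full covariances within nodes and non-Gaussian factors do not improve them. The exact posterior has no such thresholds (Theorem 3).

Bounding the KL divergence of the optimizer through its objective is an idea from [9]. Our expansion over subsets of nodes resembles information percolation in noisy circuits [14, 15]. Those arguments contract a divergence. Here a node may have a large divergence from its prior, so we contract derivatives of test functions instead.

### 1.1 Preliminaries

**Skeletons and priors.** A skeleton $\mathcal S$ is a fixed directed acyclic graph. Its sources are the inputs $1,\dots,p$, its sinks form the set $O$ of outputs, and the remaining nodes form a nonempty set $V$ of hidden nodes. Node $v$ has width $d_v$, with $d_o=1$ for outputs. We write $d_{\min}=\min_{v\in V}d_v$, and $\ell_v$ for the number of hidden parents of $v$.

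Every non-input node carries a function $h_v$ with $d_v$ coordinates. The network computes
$$z_i=x_i,\qquad u_v=(z_w)_{w\to v},\qquad z_v=d_v^{-1/2}h_v(u_v),\qquad F(x)=\sum_{o\in O}z_o .$$
The factor $d_v^{-1/2}$ is the usual scaling for a nondegenerate wide limit. Skeletons with several outputs give additive networks.

Under the prior $\pi=\bigotimes_v\pi_v$, the coordinates of the $h_v$ are independent centered Gaussian processes with kernels $\mathcal K_v(u-u')$. Unless stated otherwise, we use one of two choices.

* The Gaussian kernel $\mathcal K_v(u)=e^{-|u|^2/2}$.
* Its random feature version $\mathcal K_v(u)=r^{-1}\sum_{i\le r}\cos(\omega_i\cdot u)$, with frozen standard normal $\omega_i$. In the language of [1], this is a random feature block with sines and cosines followed by a function block.

**Data and objective.** We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. Here $f^*$ is fixed and bounded, and the errors are independent $N(0,\sigma^2)$. The $x_i$ are i.i.d. from a law $P$ on $[0,1]^p$ whose density is bounded above and away from zero. We write $\|\cdot\|_n$ and $\|\cdot\|_P$ for the empirical and population $L^2$ norms.

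The working likelihood is Gaussian with variance $\delta^2$. Put $N=n/\delta^2$. Up to a constant, the evidence lower bound (ELBO) is $-N\mathcal L(q)$, where
$$\mathcal L(q)=\tfrac12\,\mathbb E_q\|y-F\|_n^2+N^{-1}\mathrm{KL}(q\|\pi).$$
Usually $\delta$ is fixed, so $N\asymp n$. To include tempering, we assume only that $N\to\infty$ and $N\le n^a$ for a fixed $a$. With random features we assume $r\ge(N+\sum_vd_v)^{C_0}$ for a sufficiently large constant $C_0(\mathcal S,a)$.

**Variational families.** Call $q$ *factorized* if $q=\bigotimes_vq_v$, where $q_v$ is any law for the whole function $h_v$. The values $z_v$ at different nodes are still dependent. Write $\bar f_q=\mathbb E_qF$.

The DSVI family $\mathcal Q_M$ of [4] is factorized. Each node has $M$ freely chosen inducing locations. Each coordinate independently has a Gaussian law for its inducing values, and follows the prior conditionally on them. With random features, $\mathcal Q_M$ is contained in the Gaussian weight family of [1].

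**Interactions.** With $\mathbb E_i$ denoting Lebesgue integration over $x_i$, the ANOVA component for $T$ is
$$I_Tf=\prod_{i\in T}(1-\mathbb E_i)\prod_{i\notin T}\mathbb E_i\,f .$$
For a family $\mathcal T$ closed under taking subsets, let $\mathcal H(\mathcal T)=\{f:I_Tf=0\text{ for all }T\notin\mathcal T\}$. This is a closed subspace of $L^2(P)$.

## 2 Factorized posteriors on a skeleton: an expansion over rooted sets

**What must an interaction pass through?**

**Definition 1.** A set $A$ of non-input nodes is *rooted* if it contains exactly one output, and each of its hidden nodes has a directed path to that output within $A$. Let $T(A)$ be the set of inputs with an edge into $A$. The *gain* of $A$ is
$$R(A)=\prod_{v\in A}\frac N{d_v}.$$
The output contributes the factor $N$.

**Definition 2.** A factor $q_v$ is *$K$-regular* if it is Gaussian with $\mathrm{KL}(q_v\|\pi_v)\le K$, or if $dq_v/d\pi_v\le e^K$.

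Our first result is nonasymptotic and allows general smooth stationary kernels. The $C^k$ norm is the supremum of all derivatives of order at most $k$ along unit vectors.

**Theorem 1.** *Fix $k\ge0$. Let the kernels be smooth and stationary, with $\mathcal K_v(0)=1$ and $C^{2(k+|V|)}$ norms at most $B$. Let $q$ be factorized with $K_v$-regular factors, where $K_v\le d_v$ for every hidden $v$. Then*
$$\bar f_q=\sum_{A\text{ rooted}}f_A,\qquad \|f_A\|_{C^k}\le C\prod_{v\in A}\sqrt{\frac{K_v}{d_v}},$$
*where $f_A$ depends only on the inputs in $T(A)$, and $C$ depends only on $\mathcal S,k,B$.*

**Remark 1.** Any $q$ whose ELBO is at least that of the prior has $\mathrm{KL}(q\|\pi)\le N(\|y\|_n^2+|O|)/2$. If such a $q$ has independent Gaussian factors and $N=o(d_{\min})$, Theorem 1 gives
$$\|I_T\bar f_q\|_\infty=O_P\Big(\max_{A:\,T\subseteq T(A)}R(A)^{1/2}\Big).$$
This bound does not require the optimization to have converged.

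**What about narrow but deep networks?** For a chain, the constants can be made explicit at every width and depth.

**Proposition 1.** *Consider a fully connected DGP with Gaussian kernels, $L-1$ hidden layers of width $d$ and one output. Let $q\in\mathcal Q_M$, for any $M$, have ELBO at least that of the prior. Then*
$$|\bar f_q(x)-\bar f_q(x')|\le\sqrt{\frac d2}\left(\frac{2N(1+\|y\|_n^2)}{Ld}\right)^{L/2}|x-x'|.$$

## 3 Statistical interactions under variational inference

We now identify the limit of the optimizer. Fix any sequence $M_n\to\infty$. Call a data-dependent $\hat q$ *competitive* if
$$\mathcal L(\hat q)\le\inf_{q\in\mathcal Q_{M_n}}\mathcal L(q)+o_P(1).$$
This covers any maximizer, to within $o_P(N)$, of the ELBO over any family containing $\mathcal Q_{M_n}$.

**Theorem 2.** *Suppose that $d_{\min}/N\to\infty$ and that the gain of each rooted set tends to $0$ or to $\infty$. Define*
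$$\mathcal T=\{T:\ T\subseteq T(A)\text{ for some rooted }A\text{ with }R(A)\to\infty\},\qquad \vartheta=\sum_{o\in O}(1-e^{-\ell_o}).$$
*Let $f_{\mathcal T}$ be the $L^2(P)$ projection of $f^*$ on $\mathcal H(\mathcal T)$. Every competitive factorized $\hat q$ satisfies, in probability,*
$$\|\bar f_{\hat q}-f_{\mathcal T}\|_n\to0,\qquad \frac1n\sum_{i=1}^n\big|\mathrm{Var}_{\hat q}F(x_i)-\vartheta\big|\to0 .$$
*If the factors are Gaussian, then also $\|\bar f_{\hat q}-f_{\mathcal T}\|_P\to0$. For general factors, this last statement holds after conditioning $\hat q$ on an event of $\hat q$-probability $1-o_P(1)$.*

For uniform inputs, $f_{\mathcal T}=\sum_{T\in\mathcal T}I_Tf^*$, so each interaction is either recovered in full or set to zero. For dependent inputs, the projection can also move a deleted interaction into the retained effects.

Let $s(T)$ be the least number of hidden nodes in a rooted set $A$ with $T\subseteq T(A)$, or infinity if there is no such set. With a common width $d$, a rooted set with $s$ hidden nodes has gain $N^{s+1}/d^s$. This gives the following table.

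| Common hidden width | Interactions retained |
|---|---|
| $N^{1+1/(j+1)}\ll d\ll N^{1+1/j}$, with $j\ge1$ | exactly those with $s(T)\le j$ |
| $d\gg N^2$ | exactly those with $s(T)=0$ |

**Is the prior to blame?** It is not. Let $\mathcal H_{\mathcal S}=\mathcal H(\{T:s(T)<\infty\})$ be the space of functions whose interactions the skeleton allows. With a single output, this is all of $L^2(P)$.

**Theorem 3.** *Let $\delta=\sigma$, $f^*\in\mathcal H_{\mathcal S}$ and $d_{\min}\to\infty$. Fix $\epsilon>0$ and put $B_\epsilon=\{F:\int\min(1,(F-f^*)^2)\,dP>\epsilon\}$.*

*(a) There is $c>0$ such that the exact posterior satisfies $\Pi_n(B_\epsilon)\le e^{-cn}$ with probability tending to one.*

*(b) If also $\max_vd_v=o(n)$, then $\hat q(B_\epsilon)\to0$ in probability for every competitive $\hat q$.*

**Remark 2.** Uncertainty fails before prediction does. The variational posterior stops concentrating when $d$ passes $n$. Its mean keeps the interaction among $T$ until $d$ passes $n^{1+1/s(T)}$.

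## 4 Examples

Take uniform inputs, fixed $\delta$, a common width $d\gg n$ and the DSVI family.

**Fully connected DGPs.** With $L\ge2$ layers, $s(T)=L-1$ for every nonempty $T$. The mean converges to $f^*$ if $d\ll n^{L/(L-1)}$. It converges to the constant $\int f^*$ if $d\gg n^{L/(L-1)}$. The other critical orders play no role here, because a rooted set with $T(A)=\emptyset$ contributes only a constant in the proof. Depth lowers the threshold from $n^2$ toward $n$.

**An additive fit from a non-additive model.** Give each input its own hidden node, and feed all of these nodes to one output. Then $s(T)=|T|$, so DSVI truncates the ANOVA expansion at an order set by the width. For $n^{3/2}\ll d\ll n^2$, it recovers every main effect and its mean contains no interaction in the limit.

**The order of the columns matters.** Let one hidden node read $(x_1,x_2)$ and another read $(x_3,x_4)$, both feeding one output. For $n^{3/2}\ll d\ll n^2$, an interaction between $x_1$ and $x_2$ is recovered. An equally strong interaction between $x_2$ and $x_3$ is deleted.

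**Additive networks.** Following the additive design of [1], sum fully connected subnetworks, where subnetwork $j$ has $L_j$ layers and reads the inputs $T_j$. For nonempty $T$, we get $s(T)=\min\{L_j-1:T\subseteq T_j\}$. Within one subnetwork, high-order interactions cost no more than main effects. Deeper subnetworks are lost first.

## 5 Discussion

In a wide DGP, the skeleton restricts the fit twice. It determines which interactions the prior allows, and its Steiner trees determine which of those a factorized posterior retains. An interaction that is absent from a variational fit can therefore be strong in the data. Letting inputs meet early, adding skip edges and keeping the widths below $n$ all reduce this bias.

Theorem 2 does not cover the critical widths, skeletons that mix narrow and wide hidden nodes, learned length scales, nonzero prior means or nonstationary kernels such as the ReLU kernel. It also keeps the conditional variance of [4], which the inducing points block of [1] separates out. Its recovery statement concerns near-global optima, and we make no claim that gradient methods find them.

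## 6 Supplement

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or the widths.

### 6.1 Kernels and a transport bound

Fix a sufficiently large integer $k_0(\mathcal S,a)$. Both choices of kernel have $\mathcal K_v(0)=1$, and both satisfy the following property with probability tending to one.

**(K)** On every fixed ball, $\mathcal K_v(u)-e^{-|u|^2/2}$ has $C^{k_0}$ norm $o(N^{-1/2})$.

For random features this is the net argument of [17]. Let $D$ be the dimension of $u$ and put $b=D+\log r$. With probability tending to one, all $|\omega_i|\le b$. A derivative of $\mathcal K_v$ is an average of terms $\cos^{(l)}(\omega_i\cdot u)\prod_{j\le l}(\omega_i\cdot e_j)$. After truncation at $b$, these terms have size and Lipschitz constant in $(u,e_1,\dots,e_l)$ of order $b^{k_0+1}$. Truncation changes their means by $O(b^{k_0}/r)$. Hoeffding's inequality on a $1/r$-net gives a uniform error $O(b^{k_0+1}\sqrt{D\log r/r})$, which suffices for large $C_0$.

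We condition on frequencies satisfying (K). Derivative functionals of order at most $k_0/2$ along unit vectors then have bounded norms in the reproducing kernel Hilbert space (RKHS). In particular, the feature map $\Phi(u)=\mathcal K_v(\cdot-u)$ has unit norm and is $O(1)$-Lipschitz.

We use Talagrand's inequality [16]: if $\gamma$ is Gaussian with covariance $\Sigma$, then $W_2(\nu,\gamma)^2\le2\|\Sigma\|_{\rm op}\mathrm{KL}(\nu\|\gamma)$.

**Lemma 1.** *Let $J$ list a bounded number of derivatives of $h_v$ at one point, each with bounded prior variance per coordinate. If $\mathrm{KL}(q_v\|\pi_v)\le K$, then $J$ under $q_v$ and its version $J^0$ under $\pi_v$ can be coupled so that $\mathbb E|J-J^0|^2\lesssim K$. If $q_v$ is $K$-regular and $K\le d_v$, then every fixed moment of $|J|/\sqrt{d_v}$ is bounded.*

*Proof.* The covariance of $J^0$ is $I_{d_v}\otimes\Sigma$ with $\Sigma$ bounded. Data processing and Talagrand's inequality give the coupling, and hence $\mathbb E|J|^2\lesssim d_v+K$. For Gaussian $q_v$, higher moments follow from Gaussian moment equivalence. For a bounded density, Gaussian concentration gives $q_v(|J|>C\sqrt{d_v}+t)\le e^{K-ct^2}$. ∎

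### 6.2 Proofs for Section 2

**Proof of Theorem 1.** By linearity, consider one output $o$. Let $\bar h_o=\mathbb E_{q_o}h_o$. The prior is centered, so Lemma 1 gives
$$\|\bar h_o\|_{C^{k+|V|}}\lesssim\sqrt{K_o}.\tag{1}$$
Here and below we may differentiate under expectations, because the pathwise derivatives are continuous and have uniformly bounded second moments.

Order the hidden nodes topologically as $v_1,\dots,v_{|V|}$. For a hidden node $v$, let $\zeta$ collect $x$ and the values of all earlier hidden nodes, so that $u_v$ is a subvector of $\zeta$. Define
$$W_v\varphi(\zeta)=\mathbb E_{q_v}\,\varphi\big(\zeta,d_v^{-1/2}h_v(u_v)\big).$$
Define $W_v^0$ in the same way under $\pi_v$, and put $\Delta_v=W_v-W_v^0$.

Under the prior, $h_v(u)\sim N(0,I)$ for every $u$. Thus $W_v^0$ just integrates $z_v$ against $N(0,I/d_v)$. It increases no $C^l$ norm and introduces no dependence on the parents of $v$.

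We claim that, for $l<k+|V|$,
$$\|\Delta_v\varphi\|_{C^l}\lesssim\sqrt{K_v/d_v}\;\|\varphi\|_{C^{l+1}}.\tag{2}$$
Fix $\zeta$ and unit vectors $e_1,\dots,e_m$ with $m\le l$. For $E\subseteq\{1,\dots,m\}$, let $U_E$ be the derivative of $d_v^{-1/2}h_v(u_v)$ along $(e_j)_{j\in E}$. Put $e_E=e_j$ if $E=\{j\}$, and $e_E=0$ otherwise. By the chain rule, the derivative of the integrand along $e_1,\dots,e_m$ is
$$\Psi(U)=\sum_{\mathcal P}\nabla^{|\mathcal P|}\varphi(\zeta,U_\emptyset)\big[(e_E,U_E):E\in\mathcal P\big],$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. Multilinearity gives the dimension-free bound
$$|\Psi(U)-\Psi(U')|\lesssim\|\varphi\|_{C^{l+1}}(1+|U|+|U'|)^l\,|U-U'|.$$
Couple the laws of $U$ under $q_v$ and $\pi_v$ by Lemma 1. Then $\mathbb E|U-U'|^2\lesssim K_v/d_v$, and all fixed moments of $|U|$ and $|U'|$ are bounded. Cauchy–Schwarz proves (2).

Independence of the factors gives
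$$\mathbb E_qz_o=W_{v_1}\cdots W_{v_{|V|}}\bar h_o.$$
Expand each $W_v=W_v^0+\Delta_v$. Index a term by the set $A$ consisting of $o$ and the nodes that receive $\Delta_v$, and call this term $f_A$. Its norm bound follows from (1) and (2).

It remains to see which terms vanish. Apply the operators from right to left. At each stage the function depends only on parents of $o$ and parents of the nodes of $A$ already processed. If $\varphi$ does not depend on $z_v$, then $\Delta_v\varphi=0$. Hence $f_A=0$ unless every hidden node of $A$ has a child in $A$, which means that $A$ is rooted. For rooted $A$, the variables that remain at the end lie in $T(A)$. ∎

**Proof of Proposition 1.** A coordinate of a DSVI factor has a mean $\mu$ in the RKHS and a standard deviation $\mathrm{sd}(u)=\|\Sigma^{1/2}\Phi(u)\|$, where $\Sigma-I$ has finite rank. Let $\sigma_i$ be the eigenvalues of $\Sigma^{1/2}$, with extremes $\sigma_-$ and $\sigma_+$. The KL divergence $K'$ of this coordinate satisfies
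$$2K'=\|\mu\|^2+\sum_i(\sigma_i^2-1-2\log\sigma_i)\ge\|\mu\|^2+\sum_i(\sigma_i-1)^2\ge\|\mu\|^2+\tfrac12(\sigma_+-\sigma_-)^2 .$$
On the unit sphere, the squared gradient of $\phi\mapsto\rho=\|\Sigma^{1/2}\phi\|$ is
$$\frac{\|\Sigma\phi\|^2-\rho^4}{\rho^2}\le\frac{(\sigma_+^2-\rho^2)(\rho^2-\sigma_-^2)}{\rho^2}\le(\sigma_+-\sigma_-)^2 .$$
The first step uses $(\sigma_+^2-\Sigma)(\Sigma-\sigma_-^2)\succeq0$. For the Gaussian kernel, $\Phi$ has unit speed along lines. Therefore $\mathrm{Lip}(\mu)^2+\mathrm{Lip}(\mathrm{sd})^2\le4K'$.

Generate the marginal laws of the network at $x$ and at $x'$ from the same standard normal variables. A hidden layer with divergence $K_v$ multiplies the mean squared distance by at most $4K_v/d$. The output mean is $\sqrt{2K_o}$-Lipschitz. Thus
$$\mathrm{Lip}(\bar f_q)^2\le\frac d2\prod_{v}\frac{4K_v}d\le\frac d2\Big(\frac{4\,\mathrm{KL}(q\|\pi)}{Ld}\Big)^L,$$
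where the product runs over all $L$ nodes. The KL bound of Remark 1 completes the proof. ∎

### 6.3 The variance cannot be removed

**Lemma 2.** *Let $1\le K=o(d_{\min})$. Uniformly over $x$ and over factorized $q$ with $\mathrm{KL}(q\|\pi)\le K$, we have $\mathrm{Var}_qF(x)\ge\vartheta-o(1)$.*

*Proof.* Let $\nu_o$ be the law of $u_o(x)$ under $q$. Conditioning on the hidden functions gives
$$\mathrm{Var}_qF(x)\ge\sum_o\mathbb E_{q_o}\|h_o-\bar h_o\|^2_{L^2(\nu_o)}.$$
Fix $o$, write $\nu=\nu_o$, and let $\gamma$ be the law of $u_o(x)$ under the prior. Under the prior, $(\sqrt{d_v}\,z_v(x))_{v\in V}$ is a standard Gaussian vector. Data processing and Talagrand's inequality therefore give $W_2(\nu,\gamma)^2\le2K/d_{\min}$.

Put $t=\sqrt{Kd_{\min}}$, and define
$$C_\nu=\mathbb E_\nu[\Phi(u)\otimes\Phi(u)],\qquad\Gamma(\nu)=\frac1{2t}\log\det(I+2tC_\nu).$$
For any fixed $g$, the Gaussian Laplace transform satisfies $\mathbb E_{\pi_o}\exp(-t\|h_o-g\|_{L^2(\nu)}^2)\le e^{-t\Gamma(\nu)}$. The Donsker–Varadhan inequality then gives
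$$\mathbb E_{q_o}\|h_o-\bar h_o\|_{L^2(\nu)}^2\ge\Gamma(\nu)-K/t.\tag{3}$$

Next we compare $\Gamma(\nu)$ with $\Gamma(\gamma)$. Take an optimal coupling $(u,u^0)$ of $\nu$ and $\gamma$. The maps $g\mapsto g(u)$ and $g\mapsto g(u^0)$ send the RKHS into $L^2$ of the coupling. Their squared Hilbert–Schmidt distance is $\mathbb E\|\Phi(u)-\Phi(u^0)\|^2=o(1)$. By Mirsky's inequality, the $\ell^2$ distance between their ordered singular values is at most their Hilbert–Schmidt distance. The function $\rho\mapsto\sqrt{\log(1+2t\rho^2)/(2t)}$ is $1$-Lipschitz, so
$$\sqrt{\Gamma(\nu)}\ge\sqrt{\Gamma(\gamma)}-o(1).\tag{4}$$

Finally, let $C'\preceq C_\gamma$ be the covariance operator of $\Phi(u)$ under $\gamma$. The Gaussian Poincaré inequality gives $\|C'\|_{\rm op}\lesssim1/d_{\min}$. For independent $u,u'\sim\gamma$, we have $|u-u'|^2\to2\ell_o$ in probability. Hence
$$\mathrm{tr}\,C'=1-\mathbb E\,\mathcal K_o(u-u')\to1-e^{-\ell_o},\qquad\Gamma(\gamma)\ge(1-t\|C'\|_{\rm op})\,\mathrm{tr}\,C'.$$
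Since $K\ll t\ll d_{\min}$, combining this with (3) and (4) proves the lemma. ∎

### 6.4 DSVI represents every retained interaction

Define
$$\mathcal L^*=\tfrac12\big(\sigma^2+\|f^*-f_{\mathcal T}\|_P^2+\vartheta\big).$$

**Lemma 3.** *Under the assumptions of Theorem 2, $\inf_{\mathcal Q_{M_n}}\mathcal L\le\mathcal L^*+o_P(1)$.*

*Proof.* **Targets.** For $t\in\mathbb R^p$, put
$$g_{v,t}(x)=\exp\Big(-\tfrac12\sum_{\text{inputs }i\to v}(x_i-t_i)^2\Big),\qquad G_{A,t}=\prod_{v\in A}g_{v,t}.$$
As $t$ varies, $G_{A,t}$ is, up to constants, a fixed positive function times an arbitrary exponential in the variables $T(A)$. By Stone–Weierstrass, the $G_{A,t}$ with $R(A)\to\infty$ span a dense subspace of $\mathcal H(\mathcal T)$. Fix an element $g=\sum_{j\le J}c_jG_{A_j,t_j}$ of this span.

**Means.** Term $j$ will travel through coordinate $j$ of the hidden nodes of $A_j$. For each such node, choose one outgoing edge within $A_j$. These edges form a tree directed toward the output $o_j\in A_j$. Let $\mathrm{in}_j(v)$ be the set of hidden nodes whose chosen edge enters $v$.

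Take the point $u'$ whose hidden coordinates are zero and whose input coordinates are those of $t_j$. At this point, differentiate $\mathcal K_v(u-u')$ in $u'$, once in coordinate $j$ of each $w\in\mathrm{in}_j(v)$. Replace the derivative by a finite difference within $1/N$ of it in RKHS norm. The result $\psi_{v,j}$ is a combination of at most $2^{|V|}$ kernel sections and has RKHS norm $O(1)$. By (K), uniformly on fixed balls,
$$\psi_{v,j}(u_v)=g_{v,t_j}(x)\exp\Big(-\tfrac12\sum_{w\in V,\,w\to v}|z_w|^2\Big)\prod_{w\in\mathrm{in}_j(v)}z_{w,j}+o(N^{-1/2}).\tag{5}$$

Start from the prior. For each $j$, shift coordinate $j$ of every hidden $v\in A_j$ by $\varepsilon_v\sqrt{d_v}\,\psi_{v,j}$, and shift $h_{o_j}$ by $\alpha_j\psi_{o_j,j}$. Choose
$$\varepsilon_v=b_n\sqrt{N/d_v},\qquad\alpha_j=c_j\exp\Big(\tfrac12\sum_{v\in A_j}\ell_v\Big)\prod_{v\in A_j\cap V}\varepsilon_v^{-1},$$
where $b_n\to0$ so slowly that $b_n^{2|V|}R(A_j)\to\infty$ for all $j$. Then $\alpha_j=o(\sqrt N)$, and the KL cost of the shifts is $O(\sum_v\varepsilon_v^2d_v+\sum_j\alpha_j^2)=o(N)$.

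**Propagation.** In this step, errors are measured in every fixed $L^m(q)$ norm, uniformly in $x$. Each hidden $z_v$ is an $N(0,I/d_v)$ vector plus a shift of norm $O(\varepsilon_v)$. Hence $|z_v|^2=1+o(1)$. All $u_v$ lie in a fixed ball except with probability $O(e^{-cd_{\min}})$, which is negligible because $d_{\min}\gg N$.

The noise in the single coordinate $z_{v,j}$ has size $d_v^{-1/2}=o(N^{-1/2})$. For hidden $v\in A_j$, let $D$ be the set of nodes of tree $j$ that lead to $v$, including $v$. Induction using (5) gives
$$z_{v,j}=\Big(\prod_{w\in D}\varepsilon_w\Big)\Big(\prod_{w\in D}e^{-\ell_w/2}g_{w,t_j}(x)+o(1)\Big)+o(N^{-1/2}).$$
Apply (5) once more at the output. Since $\alpha_j=o(\sqrt N)$,
$$\sum_j\alpha_j\psi_{o_j,j}(u_{o_j})=g(x)+o(1).\tag{6}$$

**Variances.** To *pin* a coordinate on a finite set $Z$, multiply the covariance of its values on $Z$ by $\eta\in(0,1)$. This adds at most $\frac12|Z|\log(1/\eta)$ to the KL divergence. If $P_Z$ is the projection on the span of $\Phi(Z)$, the variance at $u$ becomes
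$$1-(1-\eta)\|P_Z\Phi(u)\|^2\le1-(1-\eta)\max_{u'\in Z}\mathcal K_v(u-u')^2.\tag{7}$$
Pin each output on the points whose hidden coordinates are zero and whose input coordinates, if any, form an $\eta$-net of their cube. By (7), its expected conditional variance is at most $1-e^{-\ell_o}+O(\eta)+o(1)$.

The resulting $q$ uses a bounded number of inducing points, so it lies in $\mathcal Q_{M_n}$ for large $n$. By (6) and the law of large numbers,
$$2\mathcal L(q)\le\sigma^2+\|f^*-g\|_P^2+\vartheta+O(\eta)+o_P(1).$$
Let $\eta\to0$ and $g\to f_{\mathcal T}$. ∎

### 6.5 Proof of Theorem 2

We first show that the variational mean cannot fit the noise.

**Lemma 4.** *Let $k>2p(a+1)$, and let $W(x,y)$ be fixed and square integrable. Uniformly over $\|f\|_{C^k}\le Cn^{(a+1)/2}$,*
$$\|W-f\|_n^2=\mathbb E(W-f)^2+o_P(1)(1+\|f\|_P^2).$$

*Proof.* Take piecewise polynomials of degree less than $k$ on a grid with mesh of order $n^{-1/(4p)}$. They approximate every such $f$ uniformly, with error $O(n^{(a+1)/2-k/(4p)})=o(1)$. By the density bounds, this space has an $L^2(P)$-orthonormal basis with $\sum_j\phi_j(x)^2\lesssim n^{1/4}$ for all $x$.

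The empirical Gram matrix then differs from the identity by $O(n^{-1/2})$ in expected squared Frobenius norm. The vector $(\langle W,\phi_j\rangle_n)_j$ differs from its mean by $O(n^{-3/4})$ in expected squared norm. Expanding the square proves the claim. ∎

**Reduction to regular factors.** By Lemma 3, $\mathcal L(\hat q)\le\mathcal L^*+o_P(1)$. Hence $\mathrm{KL}(\hat q\|\pi)\le CN$ with probability tending to one.

Put $K=\tau_nN$, where $\tau_n\to\infty$ so slowly that $K=o(d_{\min})$, $K\le n^{a+1}$, and $\prod_{v\in A}(K/d_v)\to0$ whenever $R(A)\to0$. Let $\tilde q_v$ be $\hat q_v$ conditioned on the event $\log(d\hat q_v/d\pi_v)\le K-1$. Since
$$\mathbb E_{\hat q_v}\big[\log(d\hat q_v/d\pi_v)\big]_+\le\mathrm{KL}(\hat q_v\|\pi_v)+1,$$
this event has probability $1-O(1/\tau_n)$. Thus $\tilde q=\bigotimes_v\tilde q_v$ has $K$-regular factors, and
$$\hat q=(1-\beta)\tilde q+\beta q'$$
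for some law $q'$ and some $\beta=o_P(1)$. If the factors of $\hat q$ are Gaussian, take $\tilde q=\hat q$ and $\beta=0$ instead.

**A matching lower bound on the objective.** Let $\tilde f=\bar f_{\tilde q}$. By Theorem 1, $\|\tilde f\|_{C^k}\lesssim\sqrt K$. Its terms with $R(A)\to\infty$ belong to $\mathcal H(\mathcal T)$, and its other terms vanish uniformly. Therefore
$$\|f^*-\tilde f\|_P^2=\|f^*-f_{\mathcal T}\|_P^2+\|\tilde f-f_{\mathcal T}\|_P^2+o_P(1).$$
Split the expected loss into $\|y-\tilde f\|_n^2$ and the average variance. Lemmas 2 and 4 give
$$\mathbb E_{\tilde q}\|y-F\|_n^2\ge2\mathcal L^*+(1-o_P(1))\|\tilde f-f_{\mathcal T}\|_P^2-o_P(1).$$
On the other hand,
$$2\mathcal L^*+o_P(1)\ge2\mathcal L(\hat q)\ge(1-\beta)\,\mathbb E_{\tilde q}\|y-F\|_n^2+\beta\,\mathbb E_{q'}\|y-F\|_n^2.$$
These two displays force
$$\|\tilde f-f_{\mathcal T}\|_P\to0,\qquad\beta\,\mathbb E_{q'}\|y-F\|_n^2\to0\tag{8}$$
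in probability. This proves both statements in $L^2(P)$.

**Returning to $\hat q$.** Lemma 4 with $W=f_{\mathcal T}$ gives $\|\tilde f-f_{\mathcal T}\|_n\to0$. By (8), $\beta\,\mathbb E_{q'}\|F\|_n^2\to0$. Jensen's inequality then shows that $\bar f_{\hat q}-\tilde f=\beta(\bar f_{q'}-\tilde f)$ tends to zero in $\|\cdot\|_n$. Hence $\|\bar f_{\hat q}-f_{\mathcal T}\|_n\to0$.

Finally,
$$\frac1n\sum_i\mathrm{Var}_{\hat q}F(x_i)\le2\mathcal L(\hat q)-\|y-\bar f_{\hat q}\|_n^2\le\vartheta+o_P(1).$$
By Lemma 2, all of these variances are at least $\vartheta-o_P(1)$, uniformly in $i$. Their average absolute deviation from $\vartheta$ therefore tends to zero. ∎

### 6.6 Proof of Theorem 3

**Prior mass.** The wide limit is obtained as in [8]. By induction, (K) and the law of large numbers, $\mathcal K_v(u_v(x)-u_v(x'))$ converges in probability to
$$\kappa_v(x,x')=\exp\Big(-\tfrac12\sum_{\text{inputs }i\to v}(x_i-x_i')^2+\sum_{w\in V,\,w\to v}(\kappa_w(x,x')-1)\Big).$$
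Given the hidden functions, $F$ is a centered Gaussian process with bounded covariance. Its characteristic functional therefore converges to that of the Gaussian process with kernel $\sum_o\kappa_o$. Also $\mathbb E|\partial_iz_v|^2\lesssim\mathbb E|\partial_iu_v|^2$, so $\mathbb E\|F\|_{H^1}^2$ is bounded. This gives tightness, and hence weak convergence in $L^2(P)$.

Expanding the exponentials writes $\kappa_o$ as a nonnegative combination of kernels $\exp(-\frac12\sum_im_i(x_i-x_i')^2)$. A term with $m_i\ge1$ for all input ancestors $i$ of $o$ has positive weight. The RKHS of the limit is thus dense in $\mathcal H_{\mathcal S}$, and its support contains $f^*$. By the portmanteau theorem,
$$\liminf_n\pi(\|F-f^*\|_P<\eta)>0\quad\text{for every }\eta>0.\tag{9}$$

**Part (a).** We follow Schwartz's argument [18]. Let $\Lambda(F)$ be the likelihood ratio of $F$ to $f^*$. By (9), we can let $\eta_n\to0$ so slowly that the ball of radius $\eta_n$ has prior mass $e^{-o(n)}$. The average of $\log\Lambda$ over this ball has expected absolute value $O(n\eta_n^2+\sqrt n\,\eta_n)$. Jensen's inequality gives $\int\Lambda\,d\pi\ge e^{-o_P(n)}$.

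Consider the statistic $n^{-1}\sum_i\exp(-(y_i-f^*(x_i))^2)$. When the regression function is $F$, its mean is
$$(1+2\sigma^2)^{-1/2}\int\exp\Big(-\frac{(F-f^*)^2}{1+2\sigma^2}\Big)dP.$$
For all $F\in B_\epsilon$, this is smaller than its value at $f^*$ by a fixed amount. Hoeffding's inequality gives $c>0$ and events $E_n$ with $\mathbb P_{f^*}(E_n)\to1$ and $\sup_{F\in B_\epsilon}\mathbb P_F(E_n)\le e^{-3cn}$. By Fubini's theorem and Markov's inequality, $\int_{B_\epsilon}\Lambda\,d\pi\le e^{-2cn}$ with probability tending to one. Dividing by $\int\Lambda\,d\pi$ proves (a).

**Part (b).** Repeat the construction of Lemma 3 with all rooted sets allowed, so that the targets $g$ are dense in $\mathcal H_{\mathcal S}$. This time take $\varepsilon_v=\varepsilon$ fixed and $\alpha_j=c_j\varepsilon^{1-|A_j|}$.

Let $\bar z_v(x)$ and $\bar u_v(x)$ be the values of the deterministic network made from the mean functions. They are uniformly Lipschitz in $x$, and $|\bar z_v|=O(\varepsilon)$ at hidden nodes. By (5), this network outputs $g+O(\varepsilon^2)+o(1)$.

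Pin every coordinate of every node $v$ on an $\eta$-net of $\{\bar u_v(x):x\in[0,1]^p\}$. These nets have bounded size, so the total KL divergence is $O(\sum_vd_v)=o(n)$. By (7), each coordinate has conditional variance $O(\eta+|u_v-\bar u_v|^2)$. Hence
$$\mathbb E|z_v-\bar z_v|^2\le C_\varepsilon\big(\eta+\mathbb E|u_v-\bar u_v|^2\big),$$
and induction gives $\sup_x\mathbb E(F(x)-g(x))^2\lesssim\varepsilon^4+C'_\varepsilon\eta+o(1)$. Let $\eta\to0$, then $\varepsilon\to0$, then $g\to f^*$. This shows that $\mathcal L(\hat q)\le\sigma^2/2+o_P(1)$.

Since $\int\Lambda\,d\pi$ has mean one,
$$\mathrm{KL}(\hat q\|\Pi_n)=N\big(\mathcal L(\hat q)-\tfrac12\|y-f^*\|_n^2\big)+\log\int\Lambda\,d\pi\le o_P(n).$$
Data processing and part (a) now give, with probability tending to one,
$$\hat q(B_\epsilon)\le\frac{\mathrm{KL}(\hat q\|\Pi_n)+\log2}{cn}=o_P(1).\qquad∎$$
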